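# Finitely Many Parameters Suffice for Autonomous-Flow-Based Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $d\ge3$ we construct two explicit ReLU vector fields $X,Y$ on the $d$-dimensional cube with the following property. Compositions of $m=O(d^9)$ alternating flows of $X$ and $Y$ approximate, uniformly and to any accuracy, every compactly supported diffeomorphism of the cube, and every compactly supported homeomorphism if $d\ne4$. Only the $m$ flow times depend on the target and on the accuracy. The infimal error with $P$ parameters, previously bounded by negative powers of $P$, is therefore zero from some finite $P$ on. The restriction on the dimension is sharp: for $d\le2$, bounded compositions of ReLU Neural ODEs of bounded size approximate only a nowhere dense set. On compact subsets of $\mathbb R^d$, $d\ge3$, universality at fixed size also holds for finitely many quadratic vector fields, and for shallow networks of width eight with any of the usual activations. After a linear lift, one autonomous flow of fixed size approximates every continuous function.

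**Keywords:** Autonomous Flow; Neural ODEs; Universal Approximation; Superexpressivity; Homeomorphism Groups; Braids.

**MSC (2020):** 41A30, 41A63, 58D05, 37C10, 93B05.

## 1 Introduction

A Neural ODE [11] transforms its input by solving
$$\dot x_t=V(x_t),\qquad x_0=x,$$
up to time one, where $V$ is a neural network. Compositions of such maps are invertible by construction, which makes them natural models for generation and for image registration. One autonomous flow is too rigid to be universal [19, 26], whereas finite compositions approximate orientation-preserving diffeomorphisms on compact sets [28].

Rouhvarzi and Kratsios [26] made this quantitative. For compactly supported diffeomorphisms of the cube, and for homeomorphisms when $d\ge5$, they bound the number of flows in terms of $d$. The networks grow with the accuracy. With $P$ parameters the error for a smooth target is $O((P/\log P)^{-2k/d})$ for each $k$. Lipschitz functions are approximated at the rate $O(P^{-1/(d+1)})$ by placing a flow in $\mathbb R^{d+1}$ between two linear maps. They leave optimality open and expect $O(P^{-1/d})$ to be out of reach for such a model.

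Control theory economizes in the opposite direction. A fixed finite or finite-dimensional family of vector fields can already be universal [1, 9, 10], but in these results the number of switches grows with the accuracy. That number is then the measure of complexity [15, 25].

For feedforward networks a fixed size can suffice if the activation is specially chosen [20, 30, 31]. This fails for ReLU, tanh and the other usual activations [30]. There is also a fixed polynomial ODE, with many auxiliary variables, whose solutions approximate all continuous functions of time [5]. None of these constructions is invertible in the dimension of the data.

> **Question.** Does anything in an autonomous-flow-based model, either the networks or their number, have to grow with the accuracy?

We show that for ReLU models the answer is yes when $d\le2$ and no when $d\ge3$.

### 1.1 Main Contributions

#### 1.1.1 Compactly Supported on the Cube

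The negative result (Theorem 1) states that for $d\le2$, boundedly many ReLU Neural ODEs of bounded size approximate only a nowhere dense set, however large their weights.

The main result (Theorem 2) states that for $d\ge3$, a bounded number of flows of two fixed ReLU vector fields approximates every compactly supported homeomorphism that any compositions of Neural ODEs can approximate. For $d\neq4$ these are all the compactly supported homeomorphisms. No dimension is added, and the error is uniform. The flow times are not bounded, and Proposition 5 shows that they cannot be.

#### 1.1.2 Defined on $\mathbb R^d$

Theorem 6 gives the corresponding statement on compact sets, for a finite family of shallow ReLU fields and for a finite family of quadratic fields. Corollary 7 extends it to general activations. Corollary 8 shows that a single flow of fixed size between two linear maps is universal. With unrestricted weights, the barrier expected in [26] therefore does not exist.

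#### 1.1.3 Sources of the Method

Teshima et al. [27] factor diffeomorphisms into maps that change one coordinate. We need a bound on the number of factors, and Appendix B proves one. It uses displacement arguments of the kind found in [3, 8], Klee's trick [17] and Alexander's braiding argument [2].

Appendix C replaces each factor, which contains an arbitrary function, by boundedly many flow times. The use of a staircase, an irrational winding and Kolmogorov's theorem is taken from [30, 31]. Here the periodic functions must be produced by the dynamics, and every operation must be invertible in $\mathbb R^d$.

The planar obstruction adapts the braid quasimorphisms of [6, 14] to flows that do not preserve area.

## 2 Preliminaries

### 2.1 Background

With locally uniform convergence, $\operatorname{Homeo}(\mathbb R^d)$ is a topological group. We use the cube $Q=(-1,1)^d$, an affine copy of $(0,1)^d$, and three subgroups:

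- $\mathcal H_d$, the homeomorphisms with compact support in $Q$, with the uniform distance;
- $\mathcal D_d$, the endpoints of compactly supported smooth isotopies of $\mathbb R^d$ that start at the identity;
- $\mathcal S_d$, the closure in $\operatorname{Homeo}(\mathbb R^d)$ of the orientation-preserving smooth diffeomorphisms.

**Continuity of flows.** Suppose complete, locally Lipschitz fields converge locally uniformly to another such field. By Grönwall's inequality, their flows converge locally uniformly. Mollification then shows that every composition of flows of Lipschitz fields lies in $\mathcal S_d$.

**Smoothing.** Every orientation-preserving diffeomorphism of $\mathbb R^d$ is smoothly isotopic to the identity [22, §6]. Cutting off the generator shows that $\mathcal D_d$ is dense in $\mathcal S_d$. For $d\ne4$, every element of $\mathcal H_d$ is a uniform limit of diffeomorphisms, so $\mathcal H_d\subset\mathcal S_d$. See [24] for $d\le3$, and [23, Lemma 2] with the Alexander isotopy for $d\ge5$. Smoothing of homeomorphisms fails in general in dimension four [13].

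**Kolmogorov's theorem [18].** Every continuous function on a compact box in $\mathbb R^n$ has the form $\sum_{q=0}^{2n}g_q\big(\sum_{p=1}^n\phi_{pq}(y_p)\big)$, with $g_q$ continuous on $\mathbb R$ and $\phi_{pq}$ continuous and increasing.

**Kronecker's theorem.** If $\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$, then $\{(\lambda\omega_k)_k:\lambda\in\mathbb R\}$ is dense in $(\mathbb R/\mathbb Z)^n$.

**Coloured covers.** For $\mu>0$ and $k=0,\dots,n$, let $U_k\subset\mathbb R^n$ be the complement of the hyperplanes $y_i\in\mu(\frac{k}{n+1}+\mathbb Z)$. Each $U_k$ is a disjoint union of open cubes of side $\mu$. These sets cover $\mathbb R^n$, since each coordinate of a point excludes at most one $k$. We call this the *coloured cover of mesh $\mu$*, and write $(\rho_k)$ for a smooth periodic partition of unity with $\operatorname{supp}\rho_k\subset U_k$.

### 2.2 Notation

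- Juxtaposition of homeomorphisms denotes composition. A map written as "$x_i\mapsto\cdots$" leaves the other coordinates unchanged.
- $e_1,\dots,e_d$ is the standard basis, $s^+=\max(s,0)$, and $\|f\|_K=\sup_{x\in K}\|f(x)\|_\infty$. Matrices carry the Euclidean operator norm.
- For $b\ge0$, $\operatorname{clip}(v,b)$ has coordinates $\max(-b,\min(v_i,b))$.
- $e^{tV}$ is the time-$t$ flow of $V$. A *word of length $n$* in a family $\mathcal F$ is a map $e^{t_nV_n}\cdots e^{t_1V_1}$ with $V_j\in\mathcal F$ and $t_j\in\mathbb R$.
- From here on, constants in $O(\cdot)$ are absolute.

#### Neural ODEs

For a Lipschitz activation $\sigma$, a *$\sigma$-Neural ODE* is a map $e^{\Phi}$, where $\Phi:\mathbb R^d\to\mathbb R^d$ is a multilayer perceptron (MLP) with activation $\sigma$ and affine output layer. For every real $t$, the map $e^{t\Phi}$ is a Neural ODE with the same architecture.

For $d\ge3$, put $G=x_2(x_2e_1-x_1e_2)$ and define three finite families of complete vector fields:
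$$
\begin{aligned}
\mathcal F_{\rm aff}&=\{e_1\}\cup\{x_je_i:1\le i,j\le d\},\\
\mathcal F_{\rm ReLU}&=\mathcal F_{\rm aff}\cup\{(x_3+x_1^+)e_1,\ \ x_2e_1+(x_3-x_1^+)e_2\},\\
\mathcal F_{\rm quad}&=\mathcal F_{\rm aff}\cup\{x_2x_3e_2,\ \ x_1(x_2e_3-x_3e_2),\ \ G,\ \ G+x_2e_3\}.
\end{aligned}
$$
Each member of $\mathcal F_{\rm ReLU}$ is a shallow ReLU network with at most five neurons. All of them except $e_1$ are positively homogeneous of degree one.

## 3 First Case: Compactly Supported on the Cube

### 3.1 Negative Result

**Theorem 1 (No Fixed Size in Dimensions One and Two).** *Let $d\in\{1,2\}$ and $I,P\ge1$. Consider compositions of at most $I$ ReLU Neural ODEs, each with at most $P$ hidden neurons and arbitrary weights. The elements of $\mathcal H_d$ that are uniform limits on $\overline Q$ of such compositions form a nowhere dense subset of $\mathcal H_d$.*

*Proof.* The set is closed, so it suffices to find a map outside it near any given $g\in\mathcal H_d$.

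Let $d=1$. Each field has at most $2^P$ affine pieces. The travel time from $x$ to $y$ within a piece $ax+b$ is $a^{-1}\log\frac{ay+b}{ax+b}$, or $(y-x)/b$ if $a=0$. The compositions therefore form a family definable in the real exponential field, which is o-minimal [29]. Hence, for any composition $\Psi$ and any affine function $A$, the number of sign changes of $\Psi-A$ is at most some $B(I,P)$.

Perturb $g$ so that it equals an affine function $A$ on a small interval. Perturb it again so that its difference from $A$ changes sign more than $B(I,P)$ times. The resulting map is not a limit of compositions.

Let $d=2$. For a triple $x$ of distinct points of $\mathbb C$, put
$$\zeta(x)=\frac{x_1-x_2}{x_3-x_2}\in S:=\mathbb C\setminus\{0,1\}.$$
The *track* of an isotopy $(\Psi_s)$ at $x$ is the path $s\mapsto\zeta(\Psi_sx)$. Appendix A defines a size $\nu$ for paths in $S$. It is subadditive, invariant under reversal and under homotopy with fixed ends, at most $2$ on paths inside a disc in $S$, and unbounded on loops. By Proposition 11, it is at most some $B(I,P)$ on every track obtained by running our $I$ flows in succession.

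Choose a small disc $D\subset Q$ and a triple $x$ in $D$. Moving $x_1$ around $x_2$ and $x_3$ gives loops of triples $\lambda_1,\lambda_2$ in $D$ whose images under $\zeta$ generate $\pi_1(S)$. By isotopy extension, every $w\in\pi_1(S)$ is the track of an isotopy supported in $D$ whose endpoint $f$ fixes $x$.

Fix an isotopy from the identity to $g$. Then $\varphi=gf$ is close to $g$, and it has an isotopy whose track $\beta$ is $w$ followed by the track of $g$. Choose $w$ so that $\nu(\beta)>B(I,P)+2$.

Suppose a composition $\Psi$, with track $\beta_\Psi$, is sufficiently close to $\varphi$ on $D$. The straight homotopy from $\Psi\lambda_i$ to $\varphi\lambda_i$ consists of triples of distinct points, and its base point traces a short path $\alpha$ in $S$. Concatenate this homotopy with the two isotopies. We find that the loop formed by $\beta_\Psi$, $\alpha$ and the reverse of $\beta$ commutes with both generators. It is therefore trivial, so $\nu(\beta)\le\nu(\beta_\Psi)+2$. This is a contradiction. ∎

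### 3.2 Positive Result

Let $d\ge3$. Put $F_0=e_1$ and $F_1(x)=-x$, and let $F_2,\dots,F_N$ be the homogeneous members of $\mathcal F_{\rm ReLU}$, so that $N=d^2+3$. With $r=\frac1{20(N+1)}$ and $p_j=5rj\,e_1$, define
$$
X(x)=\operatorname{clip}\big(-x,\,(1-\|x\|_\infty)^+\big),\qquad
Y(x)=\sum_{j=0}^N\operatorname{clip}\Big(F_j(x-p_j),\,\big(2-\tfrac1r\|x-p_j\|_\infty\big)^+\Big).
$$
Both are ReLU MLPs with rational weights, depth $O(\log d)$ and $O(d^3)$ nonzero parameters.

The field $X$ vanishes outside $Q$, equals $-x$ on $[-\frac12,\frac12]^d$, and attracts compact subsets of $Q$ to the origin. The summands of $Y$ have disjoint supports in $[-\frac14,\frac14]^d$, and
$$Y(x)=F_j(x-p_j)\quad\text{when }\|x-p_j\|_\infty\le r.\tag{1}$$

**Theorem 2 (Universality of Two Fixed Neural ODEs).** *Let $d\ge3$. There is an even integer $m=O(d^9)$ with the following property. For every $\varphi\in\mathcal H_d\cap\mathcal S_d$ and every $\varepsilon>0$ there is $t\in\mathbb R^m$ such that*
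$$\Psi_t=e^{t_mY}e^{t_{m-1}X}\cdots e^{t_2Y}e^{t_1X}$$
*belongs to $\mathcal H_d$ and satisfies $\|\Psi_t-\varphi\|_{\mathbb R^d}<\varepsilon$. This applies to every diffeomorphism in $\mathcal H_d$, and to all of $\mathcal H_d$ when $d\ne4$.*

We deduce this from Theorem 6, using that $X$ and $Y$ can simulate the whole family $\mathcal F_{\rm ReLU}$.

**Lemma 3 (Simulation).** *Let $\omega$ be a word of length $n$ in $\mathcal F_{\rm ReLU}$. Let $K$ be compact, with $K\cup\omega(K)\subset[-\frac12,\frac12]^d$. Then $\omega$ agrees on $K$ with a word of length at most $7n+2$ in $\{X,Y\}$.*

*Proof.* If $|c|\le\frac14$ and $e^{-s}\le r$, then (1) with $j=0$ gives
$$e^{-sX}e^{ce^{-s}Y}e^{sX}(x)=x+ce_1\qquad(\|x\|_\infty\le\tfrac14).\tag{2}$$
Let $j\ge1$. By (1) and (2), the map $e^{tF_j}$ agrees near its fixed point $0$ with a word of length seven: translate by $p_j$, apply $e^{tY}$, and translate back.

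Let $D_\delta(x)=\delta x$. Conjugation by $D_\delta$ leaves homogeneous flows unchanged and turns $e^{te_1}$ into $e^{\delta te_1}$. The successive images of $\delta K$ under the letters of $D_\delta\omega D_\delta^{-1}$ shrink to the origin as $\delta\to0$. For small $\delta$, this map therefore agrees on $\delta K$ with a word of length at most $7n$ in $\{X,Y\}$. Finally, $D_\delta=e^{-(\log\delta)X}$ on $[-\frac12,\frac12]^d$. ∎

*Proof of Theorem 2.* Put $T=e^Y$ and $K=[-\frac14,\frac14]^d$. Let $B$ be the ball of radius $r/8$ about $p_1+\frac r2e_1$. By (1), $T$ contracts $B$ and its iterates towards $p_1$ by the factor $1/e$. Thus the balls $T^jB$, $j\ge0$, are disjoint and shrink to $p_1$.

A long flow of $X$ followed by (2) is a word $\kappa$ of length four that carries $\operatorname{supp}\varphi$ into $B$. Put $f=\kappa\varphi\kappa^{-1}\in\mathcal S_d$. Following Anderson [3], let
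$$h=\prod_{j\ge0}T^jfT^{-j},\qquad\text{so that}\qquad f=hTh^{-1}T^{-1}.$$
The factors have disjoint shrinking supports. Hence $h$ is a homeomorphism supported in $K$ and is the uniform limit of the partial products. In particular $h\in\mathcal S_d$.

By Theorem 6, there are words $\omega_n$ of length $O(d^9)$ in $\mathcal F_{\rm ReLU}$ that converge to $h$. For large $n$, Lemma 3 gives words $\tilde\omega_n$ of length $O(d^9)$ in $\{X,Y\}$ that agree with $\omega_n$ on $K$. Since $T$ is supported in $K$,
$$\tilde\omega_nT\tilde\omega_n^{-1}=\omega_nT\omega_n^{-1}\longrightarrow hTh^{-1}.$$
These maps are supported in $[-\frac12,\frac12]^d$, so the convergence is uniform. Therefore the words $\kappa^{-1}\tilde\omega_nT\tilde\omega_n^{-1}T^{-1}\kappa$ lie in $\mathcal H_d$ and converge uniformly to $\varphi$. Inserting zero times puts them in the stated form. ∎

**Remark 4.** The support of $X$ is the closed cube. To make each field compactly supported in the open cube, as in [26], apply the theorem in a slightly smaller concentric cube that contains $\operatorname{supp}\varphi$. This only rescales the weights.

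The information about the target is stored in the flow times, so these must be large.

**Proposition 5 (The Price in Time).** *Fix $d\ge3$ and $k\ge1$. Suppose that every map $x\mapsto x+a(x)e_1$, with $a\in C_c^\infty(Q)$ and $\|a\|_{C^k}\le\frac12$, is within $\varepsilon$ of some $\Psi_t$ with $\|t\|_1\le\Theta$. Then $\Theta\ge c\,\varepsilon^{-d/k}$ for all small $\varepsilon$, where $c=c(d,k)>0$.*

*Proof.* Take disjoint bumps of height $3\varepsilon$ and width of order $\varepsilon^{1/k}$. Their subsets give $2^{c'\varepsilon^{-d/k}}$ targets at mutual distance at least $3\varepsilon$, whose approximants are $\varepsilon$-separated.

Let $\Lambda$ bound the suprema and Lipschitz constants of $X$ and $Y$. On the ball $\|t\|_1\le\Theta$, the map $t\mapsto\Psi_t$ is $\Lambda e^{\Lambda\Theta}$-Lipschitz. Its image thus contains at most $(1+2\Lambda\Theta e^{\Lambda\Theta}/\varepsilon)^m$ maps that are $\varepsilon$-separated. Taking logarithms gives the claim. ∎

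## 4 Second Case: Defined on $\mathbb R^d$

### 4.1 Positive Results

**Theorem 6 (Bounded Words Are Dense).** *Let $d\ge3$ and let $\mathcal F$ be $\mathcal F_{\rm ReLU}$ or $\mathcal F_{\rm quad}$. There is $n=O(d^9)$ such that the closure in $\operatorname{Homeo}(\mathbb R^d)$ of the words of length $n$ in $\mathcal F$ is exactly $\mathcal S_d$.*

*Proof.* All words lie in the closed group $\mathcal S_d$. By Proposition 12, every $f\in\mathcal D_d$ is a composition of $O(d^6)$ compactly supported diffeomorphisms that each change one coordinate. By Proposition 25, each of these is a limit of words of length $O(d^3)$. So $f$ is a limit of words of length $O(d^9)$. Finally, $\mathcal D_d$ is dense in $\mathcal S_d$. ∎

**Corollary 7 (General Activations).** *Let $d\ge3$ and let $\sigma$ be Lipschitz. Suppose that at some point $\sigma$ has either distinct one-sided derivatives or a nonzero second derivative. Then every element of $\mathcal S_d$ is a locally uniform limit of compositions of $O(d^9)$ shallow $\sigma$-Neural ODEs of width eight.*

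*Proof.* The activation has a nonzero derivative somewhere, so one neuron approximates $s\mapsto s$ locally uniformly. Let $c$ be the given point. Suitable multiples of
$$\sigma(c+\delta s)+\sigma(c-\delta s)-2\sigma(c)$$
converge to $|s|$ or to $s^2$ as $\delta\downarrow0$. Hence every field of $\mathcal F_{\rm ReLU}$, or of $\mathcal F_{\rm quad}$, is a locally uniform limit of shallow $\sigma$-networks with at most eight neurons. Apply Theorem 6 and continuity of flows. ∎

This covers leaky ReLU, tanh, the logistic function, softplus, ELU, GELU and SiLU.

### 4.2 Universal Approximation of Continuous Functions

**Corollary 8 (One Flow after Linear Lifting).** *Let $d\ge3$. There is a ReLU architecture on $\mathbb R^{d+1}$, of size polynomial in $d$, with the following property. For every continuous $f:[0,1]^d\to\mathbb R$ and every $\varepsilon>0$, there are a network $\Phi$ of this architecture and linear maps $A,B$ with*
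$$\|f-B\circ e^{\Phi}\circ A\|_{[0,1]^d}<\varepsilon.$$

*Proof.* We may assume $f\in C_c^\infty(\mathbb R^d)$. Let $n$ be as in Theorem 6. For small $\eta>0$, the map $h(x)=x+(\eta f(x)+n+1)e_1$ is an orientation-preserving diffeomorphism. Choose a word $\omega=e^{t_nV_n}\cdots e^{t_1V_1}$ in $\mathcal F_{\rm ReLU}$ within $\eta\varepsilon/2$ of $h$ on $[0,1]^d$. With $\beta(y)=\min(y,1-y)^+$, put
$$\Phi(x,y)=(n+1)\Big(\sum_{j=1}^n\operatorname{clip}\big(t_jV_j(x),\Lambda\beta(y-j)\big),\ 1\Big).$$
Up to time one, trajectories from $[0,1]^{d+1}$ stay in a bounded set that does not depend on $\Lambda$. On that set, the sum equals $t_jV_j(x)$ for $y\in[j,j+1]$, except on intervals of $y$ whose length tends to zero as $\Lambda\to\infty$. By Grönwall's inequality,
$$e^\Phi(x,y)\to(\omega(x),y+n+1)\quad\text{uniformly on }[0,1]^{d+1}.$$
Take $A(x)=(x,x_1)$, $B(x,y)=(x_1-y)/\eta$, and $\Lambda$ large. ∎

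Functions with values in $\mathbb R^D$ are handled by concatenating $D$ copies. Inputs of dimension below three are padded with zeros.

## 5 Comparison of Dimensions and Domains

**Negative Result.** The obstruction on the line is a count of sign changes. In the plane it is the braiding of three trajectories. The planar proof also covers every Lipschitz activation definable in an o-minimal structure, such as tanh. The hypothesis $d\ge3$ in Corollary 7 therefore cannot be lowered to $d\ge2$ for these activations either.

**Positive Result.** The third dimension is used twice. It allows arcs to be straightened in boundedly many steps, and it provides a coordinate for temporary storage. In dimension four, the restriction to $\mathcal S_4$ is forced on any model composed of Lipschitz flows.

**Rates.** For $d\ge3$, a lower bound in terms of the parameter count alone is impossible. It must also involve a resource such as the size of the weights or the running time, which is the measure studied in [12]. We have not optimized the exponent $9$, and we do not prove an upper bound on the time that matches Proposition 5.

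## Appendix A. Lemmas for the Negative Result

The group $\pi_1(S)$ is free on loops $a,b$ around $0,1$. Every simple closed curve in $S$ is trivial or conjugate to $a^{\pm1}$, $b^{\pm1}$ or $(ab)^{\pm1}$. Let $\nu(w)$ be the least number of conjugates of powers of $a$, $b$ and $ab$ whose product is $w$.

**Lemma 9.** *The function $\nu$ is unbounded.*

*Proof.* The homogeneous quasimorphisms of a free group of rank two form an infinite-dimensional space [7]. Hence some nonzero, and thus unbounded, one vanishes on $a$, $b$ and $ab$. It is conjugation invariant, so its absolute value is at most its defect times $\nu$. ∎

Join the base point $i$ to each $z\in S$. Use a path in the closed upper half-plane if $\operatorname{Im}z\ge0$, and otherwise a path that meets the real axis only at $\frac12$. Closing up with these paths extends $\nu$ subadditively to all paths.

A path in the closed upper half-plane has $\nu=0$. A path in the closed lower half-plane closes up to a product of two simple loops, so it has $\nu\le2$. A path in a disc in $S$ is homotopic to a segment, so it also has $\nu\le2$.

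Call a planar Lipschitz field $V$ *$N$-tame* if, on every line $L$, the following two sets together have at most $N$ components: the set where $V$ is transverse to $L$, and the set where $V$ is nonzero and tangent to $L$. A ReLU MLP with $P$ hidden neurons has at most $2^P$ affine pieces on each line, so it is $O(2^P)$-tame. For an o-minimal activation, uniform finiteness gives an $N$ that depends only on the activation and the architecture.

**Lemma 10 (One Trajectory).** *Let $V$ be $N$-tame. Let $\gamma$ be a trajectory over a compact time interval, whose full orbit avoids two distinct points $p,q$. Identify $\widehat{\mathbb C}\setminus\{p,q,\infty\}$ with $S$ by any Möbius map. Then $\nu(\gamma)=O(N+1)$.*

*Proof.* Assume $\gamma$ is not constant. The line $L$ through $p,q$ corresponds to the real axis. Remove from it $p$, $q$ and the zeros of $V$. The remainder splits into at most $N+2$ connected sets $\Sigma$, on each of which $V$ is everywhere transverse or everywhere tangent. A tangent $\Sigma$ lies in one orbit.

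The set $\gamma^{-1}(L)$ has finitely many components. Indeed, transverse crossings are isolated. Near a tangency the trajectory is a graph over $L$. On each side of the tangency it either follows $L$, or can cross $L$ in only one direction and hence at most once.

We claim that a part of $\gamma$ with both ends in one $\Sigma$, closed up inside $\Sigma$, has $\nu\le4$.

If the orbit is periodic, it meets a transverse $\Sigma$ in one point and contains any tangent $\Sigma$ that it meets. The loop then lies in a simple closed curve, so $\nu\le1$. If the orbit is not periodic and $\Sigma$ is tangent, the loop is trivial.

In the remaining case we use the Poincaré–Bendixson argument. The successive crossings $z_0,\dots,z_k$ are strictly monotone along $\Sigma$. The orbit arc from $z_{j-1}$ to $z_j$ and the segment between these points form a Jordan curve $C_j$. Consecutive curves meet only at $z_j$. The discs $D_j\subset\widehat{\mathbb C}$ bounded by $C_j$ and containing the past of the orbit increase with $j$.

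The regions $D_{j+1}\setminus\overline{D_j}$ are therefore disjoint open discs, each bounded by $C_j$ and $C_{j+1}$. At most three of them contain a puncture. For every other $j$, the loops $C_j$ and $C_{j+1}$, based in $\Sigma$, represent equal or inverse elements. So the product of all the $C_j$ is a product of at most four powers of simple loops. This proves the claim.

Now follow $\gamma$ to its first visit to $L$, say in $\Sigma$, and then to its last visit to that $\Sigma$. Repeat with the rest of the path. No $\Sigma$ is used twice. This divides $\gamma$ into at most $N+2$ parts covered by the claim and at most $N+3$ paths in closed half-planes. ∎

**Proposition 11 (Three Trajectories).** *Every track of $I$ successive flows of $N$-tame fields has $\nu=O(I(N+1))$.*

*Proof.* Orbits are meagre. After a small perturbation of the triple, which changes $\nu$ by at most $4$, its points lie on distinct orbits at each of the $I$ stages.

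During one stage, the three points can then be advanced for independent times without colliding. The track is thus homotopic to the path in which they move one after another. While one point moves, $\zeta$ is a Möbius function of it that sends the other two points and $\infty$ to $\{0,1,\infty\}$. Apply Lemma 10 to each of these $3I$ paths. ∎

## Appendix B. Lemmas for the Positive Results: Decomposition

A *layer* is an orientation-preserving smooth diffeomorphism of $\mathbb R^d$ that changes only one coordinate. Let $\ell(f)\in\mathbb N\cup\{\infty\}$ be the least number of compactly supported layers with product $f$. For a diffeomorphism $g$ and a compact set $K$, let $\ell(g;K)$ be the least $\ell(\phi)$ over all $\phi$ that agree with $g$ near $K$. Then
$$\ell(gh;K)\le\ell(g;hK)+\ell(h;K),\qquad \ell(gfg^{-1})\le2\ell(g;\operatorname{supp}f)+\ell(f).\tag{3}$$

**Proposition 12.** *If $d\ge3$, then $\ell(f)=O(d^6)$ for every $f\in\mathcal D_d$.*

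We reduce this to straightening finitely many arcs, and then straighten them.

### B.1 Reduction to Segments

**Lemma 13.** *Let $K$ be compact.*

1. *A layer $g$ has $\ell(g;K)\le1$. An orientation-preserving affine map is a product of $O(d^2)$ layers.*
2. *If $f-\mathrm{id}$ is smooth and compactly supported and $\sup\|Df-\mathrm{Id}\|<1$, then $\ell(f)\le d$.*
3. *If $g=\mathrm{id}$ on $K$ and $\|Dg-\mathrm{Id}\|\le\frac1{10}$ on $K$, then $\ell(g;K)\le d$.*
4. *For $g\in\mathcal D_d$ there is $\eta>0$ such that $\ell(g;K)=O(d^2)$ whenever $\operatorname{diam}K\le\eta$.*
5. *If finitely many $f_j$ have compact supports in disjoint open cubes with axis-parallel sides, and $\ell(f_j)\le n$, then $\ell(\prod f_j)\le dn$.*

*Proof.* (1) The isotopy $(1-s)\mathrm{id}+sg$ has an axis-parallel generator, which we cut off away from the image of $K$ under the isotopy. For affine maps, use the QR factorization with rotations in coordinate planes. A triangular matrix with positive diagonal is a product of $d$ layers. Also, for $|\beta|<\pi$, the rotation by $\beta$ is
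$$R(\beta)=\begin{pmatrix}1&-\tan\frac\beta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\beta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\beta2\\0&1\end{pmatrix}.\tag{4}$$

(2) Each map $f^{(k)}=(f_1,\dots,f_k,x_{k+1},\dots,x_d)$ satisfies the same derivative bound, so it is a diffeomorphism. The maps $f^{(k)}(f^{(k-1)})^{-1}$ are layers.

(3) Let $\chi:\mathbb R^d\to[0,1]$ equal $1$ near $K$, vanish outside its $\delta$-neighbourhood, and satisfy $|\nabla\chi|\le2/\delta$. For small $\delta$ we have $\|Dg-\mathrm{Id}\|\le\frac15$ and $|g-\mathrm{id}|\le\delta/5$ on that neighbourhood. Part 2 applies to $\mathrm{id}+\chi(g-\mathrm{id})$.

(4) Near each point, $g$ is an affine map composed with a map tangent to the identity at that point. Apply parts 1 and 3, and take a Lebesgue number.

(5) There is a coordinatewise increasing diffeomorphism from $\mathbb R^d$ onto the $j$-th cube that fixes $\operatorname{supp}f_j$ pointwise. Conjugating by it writes $f_j$ as a product of $n$ layers supported in that cube. Insert identities so that the directions repeat in the order $1,\dots,d$, and merge corresponding layers over $j$. ∎

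**Lemma 14 (Short Orbits).** *For $g\in\mathcal D_d$ there is $\delta>0$ with the following property. If $Z$ is a smooth compactly supported field parallel to a coordinate axis, with all orbits of diameter at most $\delta$, then $\ell(ge^Zg^{-1})=O(d^4)$.*

*Proof.* Take a coloured cover of $\mathbb R^d$ so fine that the preimage under $g$ of each cube has diameter at most the $\eta$ of Lemma 13(4). Choose $\delta$ so that, for each $k$, $g$ maps the closed $\delta$-neighbourhood of $g^{-1}(\operatorname{supp}\rho_k)$ into $U_k$. Put
$$Z_{-1}=0,\qquad Z_k=\big((\rho_0+\dots+\rho_k)\circ g\big)Z,\qquad c_k=e^{Z_k}e^{-Z_{k-1}}.$$
Then $e^Z=c_d\cdots c_0$.

The layer $c_k$ preserves each orbit of $Z$ and fixes those that miss $g^{-1}(\operatorname{supp}\rho_k)$. It is therefore a product of layers $c_{k,D}$ with compact supports in the disjoint sets $g^{-1}(D)$, where $D$ runs over the cubes of $U_k$. By (3) and Lemma 13(4), $\ell(gc_{k,D}g^{-1})=O(d^2)$. Lemma 13(5) gives $\ell(gc_kg^{-1})=O(d^3)$. Sum over $k$. ∎

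**Lemma 15 (Segments Suffice).** *For $f\in\mathcal D_d$ there is $g\in\mathcal D_d$ with the following property. If $\ell(g;\Gamma)\le n$ for every finite union $\Gamma$ of disjoint segments parallel to $e_1$, then $\ell(f)=O(d^6+dn)$. If $f$ has a compactly supported isotopy that preserves $x_d$, then $g$ can be taken to preserve $x_d$.*

*Proof.* Let $(f_s)$ be the isotopy, and let $\tau$ be a translation along $e_1$ longer than the diameter of its support. For large $M$ put
$$g=\prod_{j=0}^M\tau^jf_{1-j/M}\,\tau^{-j}.$$
Cut off the generator of $\tau$ to obtain a compactly supported field $W$ parallel to $e_1$, such that $T=e^W$ equals $\tau$ on $\operatorname{supp}g$.

The commutator $gTg^{-1}T^{-1}$ equals $f$ on the original support. On the $j$-th translate, $1\le j\le M$, it is a translate of $f_{1-j/M}f_{1-(j-1)/M}^{-1}$. Elsewhere it is the identity. So it differs from $f$ by a map covered by Lemma 13(2), and
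$$\ell(f)\le\ell(gTg^{-1})+1+d.$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Take $\delta$ from Lemma 14, and the coloured cover of $\mathbb R^{d-1}$ of mesh $\delta$. Then $T$ is the product of the $d$ commuting layers $T_k=e^{\rho_k(y)W}$.

Fix $k$. The support of $T_k$ lies in $J\times C$, where $J$ is a compact interval and $C$ is a compact subset of finitely many cubes of $U_k$. Let $\Gamma$ be the product of $J$ with the set of centres of these cubes. Choose $\phi$ that agrees with $g$ near $\Gamma$ and has $\ell(\phi)\le n$.

Let $\chi$ be a cutoff equal to $1$ on a box that contains the products of $J$ with these cubes. Put
$$Z_i=\chi(x)\sin\big(2\pi(x_i/\delta-k/d)\big)e_i,\qquad c=e^{\lambda Z_2}\cdots e^{\lambda Z_d}.$$
By Lemma 14, $\ell(gcg^{-1})=O(d^5)$ for every $\lambda$.

Over these cubes, $c$ has the form $(t,y)\mapsto(t,\bar c(y))$, and $\bar c$ contracts $C$ towards the centres as $\lambda\to\infty$. Thus $T'=cT_kc^{-1}$ is a layer, and for large $\lambda$ it is supported where $\phi=g$. Hence
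$$gT_kg^{-1}=(gcg^{-1})^{-1}\,\phi T'\phi^{-1}\,(gcg^{-1})$$
has length $O(d^5+n)$. Sum over $k$. ∎

### B.2 Arcs and Their Framings

Let $A\subset[1,\infty)$ be a finite union of disjoint compact intervals, and let $\iota(t)=te_1$. An *arc system* is a smooth embedding $\gamma:A\to\mathbb R^d$. A map $\phi$ *straightens* $\gamma$ if $\phi\gamma=\iota$.

**Lemma 16 (Framings).** *Let $d\ge3$. If an orientation-preserving diffeomorphism $h$ fixes $\iota(A)$ pointwise, then $\ell(h;\iota(A))=O(d^2)$.*

*Proof.* Along $\iota(A)$ we have
$$Dh=\begin{pmatrix}1&b(t)\\0&M(t)\end{pmatrix},\qquad\det M(t)>0.$$
Say that a product of layers *realizes* a matrix path if it fixes $\iota(A)$ pointwise and has that path as its lower right block.

It suffices to realize a path uniformly close to $M$ by $O(d^2)$ layers. After composing $h$ with their inverse, $M$ is close to the identity. Conjugating by $(t,y)\mapsto(t,\lambda y)$ with $\lambda$ large makes $b$ small, and Lemma 13(3) applies.

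Maps $(t,y)\mapsto(t,M(t)y)$ realize triangular paths with positive diagonal, using $d-1$ layers. By the QR factorization, we may therefore assume $M(t)\in SO(d-1)$. A small perturbation ensures that the first two entries of the first column never vanish together. Rotations in the planes $(1,2),\dots,(1,d-1)$, with smooth angles, then carry that column to the first basis vector. By induction, $M$ is a uniform limit of products of $\binom{d-1}2$ paths of rotations in coordinate planes.

It remains to realize one such path by $O(1)$ layers, however often it winds. Use coordinates $(t,w)\in\mathbb R\times\mathbb C$, and write the path as $R(\alpha(t)+\pi)$ with $\alpha$ smooth on $\mathbb R$. Put $n(t)=e^{i\alpha(t)/2}$ and $c(t)=t\,n(t)$. Apply in turn
$$w\mapsto w+c(t),\qquad t\mapsto t-2|w|,\qquad w\mapsto w-c(-t),\qquad (t,w)\mapsto(-t,\bar w),$$
with $|w|$ smoothed on $|w|<\frac12$. This is a product of $O(1)$ layers. It fixes $(t,0)$ for $t\in A$, and it realizes the path
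$$N(t)\xi=\overline{\xi-2\langle\xi,n(t)\rangle c'(t)}.$$

Since $N(in)=-i\bar n$, the matrix $U=R(\alpha+\pi)N$ fixes the vector $in$. Its determinant is positive, so it has no negative eigenvalue. Its first column therefore has a smooth argument $\beta\in(-\pi,\pi)$. Thus $U$ is $R(\beta)$ times a triangular path, and (4) realizes it by $O(1)$ layers. The same then holds for $R(\alpha+\pi)=UN^{-1}$. ∎

Suppose $\gamma$ parametrizes $\Gamma$, and products $\phi_0,\phi_1$ of $O(d^2)$ layers straighten $\gamma$ and $g\gamma$. Applying Lemma 16 to $\phi_1g\phi_0^{-1}$ gives
$$\ell(g;\Gamma)=O(d^2).\tag{5}$$

**Lemma 17.** *An arc system is straightened by $O(d^2)$ layers in each of the following cases:*

1. *$(\gamma_2,\dots,\gamma_d)$ is an embedding;*
2. *$d\ge4$;*
3. *$d=3$ and $\gamma_3$ is locally constant.*

*Proof.* (1) Choose a smooth $a$ with $a(\gamma_2(t),\dots,\gamma_d(t))=t-\gamma_1(t)$. Apply $x_1\mapsto x_1+a(x_2,\dots,x_d)$. Then apply $x_i\mapsto x_i-\gamma_i(x_1)$ for $i\ge2$, with $\gamma_i$ extended smoothly to $\mathbb R$.

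(2) The secant and tangent directions have measure zero in $S^{d-1}$, so a rotation leads to case 1.

(3) Any sufficiently small smooth perturbation of an arc system is induced by a map as in Lemma 13(2). Add $\varepsilon t$ to $\gamma_3(t)$. For small $\varepsilon>0$ this coordinate becomes an embedding, and case 1 applies. ∎

Lemmas 15 and 17 and estimate (5) prove Proposition 12 for $d\ge4$.

### B.3 Dimension Three

Use cylindrical coordinates $x_1+ix_2=re^{i\theta}$, $z=x_3$.

**Lemma 18.** *Suppose a smooth isotopy of arc systems in $\mathbb R^3$ keeps $z(t)$ fixed for every $t$, or avoids the axis and keeps $\theta(t)$ fixed for every $t$. Then its endpoints differ by a product of $O(1)$ layers.*

*Proof.* Extend its velocity to a compactly supported time-dependent section of $\ker dz$, or of $\ker d\theta$ off the axis. This gives an ambient isotopy $(f_s)$ that preserves $z$, or $\theta$.

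In the first case, the map $g$ in Lemma 15 preserves $z$. Lemma 17(3) applies to both $\Gamma$ and $g\Gamma$, so (5) gives $\ell(f_1)=O(1)$.

In the second case, take a partition of unity $\chi_1,\chi_2,\chi_3$ on the circle, with each support in an open half-circle. Put
$$f^{(k)}_s(x)=f_{s(\chi_1+\dots+\chi_k)(\theta(x))}(x).$$
These maps preserve $\theta$ and are diffeomorphisms on each half-plane, hence diffeomorphisms.

Each isotopy $f_s^{(k)}(f_s^{(k-1)})^{-1}$ has compact support in an open half-space, which after a rotation is $\{x_1>0\}$. Near that support, $x_2\mapsto x_2/x_1$ agrees with a layer. Conjugation by this layer gives an isotopy that preserves $x_2$. After a further rotation, the first case applies. ∎

**Lemma 19.** *Every arc system in $\mathbb R^3$ is straightened by $O(1)$ layers.*

*Proof.* We use boundedly many translations, small perturbations and isotopies as in Lemma 18. Write the system as $(r(t),\theta(t),z(t))$. Steps 1–3 arrange $\theta'>0$ everywhere.

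*Step 1: general position.* Translate the system into $\{x_1>0\}$, and perturb it so that $z$ has finitely many critical points. Near each of them, rotate a small ball about its vertical diameter so that $\theta'>0$ at that point. This is an isotopy that preserves $z$. Now $(\theta,z)$ is an immersion. Perturb again so that it has finitely many double points and no triple points, keeping $\theta'>0$ wherever $z'=0$.

Call $t$ *hidden* if another parameter has the same $(\theta,z)$ and a smaller $r$. Each double point has one hidden parameter $t_0$. If $z'(t_0)\ne0$, apply the flow of $\lambda\chi(\theta,z)(z-z(t_0))\partial_\theta$, where $\chi$ is a cutoff equal to $1$ near the double point. Choose these cutoffs with disjoint small supports.

This replaces $\theta'(t_0)$ by $\theta'(t_0)+\lambda z'(t_0)$. It preserves $z$, the set of hidden parameters, and the sign of $\theta'$ at critical points of $z$. We may thus assume $\theta'>0$ at all hidden and all critical parameters.

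*Step 2: confining the backward motion.* Choose a finite union $K\subset A$ of compact intervals that contains $\{\theta'\le0\}$ in its relative interior and contains no hidden or critical parameter. Since $z'\ne0$ on $K$, the set
$$\{(t,t')\in K\times A:\ t\ne t',\ z(t)=z(t'),\ r(t')\le r(t)\}$$
is compact. On this set $\theta(t)\ne\theta(t')$. Consequently, a uniformly small change of $\theta$ supported in $K$ is achieved by an isotopy that preserves $z$, and it creates no hidden parameter in $K$.

Choose a smooth $\beta\ge0$, supported in the relative interior of $K$, with $\theta'+\beta>0$. Cut $K$ into short intervals. Pick an interior point in each, with all their $z$-values distinct. On each short interval, subtract from $\beta$ a bump with the same integral, concentrated near the chosen point. Add the primitive of the result to $\theta$.

This change is uniformly small and supported in $K$. Afterwards $\{\theta'\le0\}$ lies in the interior of a finite union $J_0$ of small compact intervals. Moreover, $J_0$ lies in the interior of another such union $J\subset K$, on which $z$ is an embedding.

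*Step 3: crossing the axis.* Choose a smooth $\hat r$ with $0<\hat r\le r$, equal to $r$ off $J$, and less than $\min r$ on $J_0$. By adding enough full turns on each interval of $J_0$, choose $\hat\theta$ with $\hat\theta'>0$ and $\hat\theta\equiv\theta\pmod{2\pi}$ off $J_0$. Keeping $z$ fixed, perform the two linear homotopies
$$re^{i\theta}\ \longrightarrow\ \hat re^{i\theta}\ \longrightarrow\ \hat re^{i\hat\theta}.$$

Only parameters in $J$ move. They have distinct heights and $z'\ne0$, so the curve stays immersed and no two moving points meet. In the first homotopy a moving point meets no stationary point, because it is not hidden. In the second it stays at distance less than $\min r$ from the axis, where there is no stationary point. Both homotopies are therefore isotopies, and now $\theta'>0$.

*Step 4: unwinding.* Each component is a graph $\theta\mapsto P_j(\theta)=(r,z)$ over an interval $[a_j,b_j]$ of the lifted angle. Put $L=1+\max_j(b_j-a_j)$. We extend the components one at a time to disjoint embedded graphs over $[a_j,b_j+L]$.

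The half-plane at angle $b_j$ meets the curves constructed so far in finitely many points. In a thin wedge about this half-plane, all strands other than the end being extended stay in small discs about these points. The complement of the discs is connected. Within the wedge we can therefore lead the end to a height above everything constructed so far. From there we continue along a helix with $z'>0$.

Now slide: for $s\in[0,L]$, take the graphs $\theta\mapsto P_j(\theta+s)$ over $[a_j,b_j]$. They form a rigid rotation of part of the extended system, so this is an isotopy. It keeps $\theta(t)$ fixed. At $s=L$, the components lie on rising helices with disjoint ranges of height. Hence $z$ is an embedding, and Lemma 17(1) applies. ∎

Lemmas 15 and 19 and estimate (5) prove Proposition 12 for $d=3$. ∎

## Appendix C. Lemmas for the Positive Results: From Layers to Flow Times

Fix $d\ge3$ and $\mathcal F\in\{\mathcal F_{\rm ReLU},\mathcal F_{\rm quad}\}$. The *cost* of a homeomorphism is the least $n$ such that it is a locally uniform limit of words of length $n$ in $\mathcal F$. Cost is subadditive and invariant under inversion, and bounds on cost pass to limits in $\operatorname{Homeo}(\mathbb R^d)$.

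A family of homeomorphisms is *cheap* if its cost is bounded by an absolute constant. A family of continuous functions $a:\mathbb R\to\mathbb R$ is cheap if the shears $x_3\mapsto x_3+a(x_1)$ are cheap. Apart from passage to limits, every rule below is used only a bounded number of times.

Orientation-preserving affine maps that involve boundedly many coordinates are cheap, by Gaussian elimination with $\mathcal F_{\rm aff}$. A map that involves only two coordinates can be moved to any other ordered pair of coordinates at bounded extra cost, because a third coordinate absorbs the sign of the permutation.

### C.1 Functions of One Variable

**Lemma 20 (Rules).** *Affine functions are cheap. Sums, compositions and locally uniform limits of cheap functions are cheap. If the shears $x_3\mapsto x_3+A(x_1,x_2)$ are cheap, then so are the restrictions $s\mapsto A(p+sq)$ to lines.*

*Proof.* Affine functions, sums and limits are immediate. For composition, conjugate $x_3\mapsto x_3+b(x_2)$ by $x_2\mapsto\delta x_2+a(x_1)$. The result is
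$$x_3\mapsto x_3+b(\delta x_2+a(x_1)),$$
and we let $\delta\downarrow0$. For restriction, conjugate by $(x_1,x_2)\mapsto p+x_1q+\delta x_2q^\perp$ and let $\delta\downarrow0$. ∎

Put $J_k=[k-\frac13,k+\frac13]$ for $k\in\mathbb Z$.

**Lemma 21 (Waves and Staircases).** *The following are cheap:*

1. *the functions $s^+$ and $s^2$;*
2. *a continuous function $u$ that is a strictly increasing function of $\operatorname{dist}(s,\mathbb Z)$ and equals $\alpha+\beta\cos\omega(s-\frac12)$ near $\frac12$, for some $\beta,\omega>0$;*
3. *a family of functions $q$ for which $\sup_k\sup_{J_k}|q-k|$ is arbitrarily small.*

*Proof for $\mathcal F_{\rm ReLU}$.* Conjugate the flow of $x_2e_1+(x_3-x_1^+)e_2$ by $x_3\mapsto1+\delta x_3$, and let $\delta\downarrow0$. This shows that the flow $\phi^t$ of the oscillator
$$\dot x_1=x_2,\qquad\dot x_2=1-x_1^+$$
is cheap, uniformly in $t$. Conjugate the linear shears $x_3\mapsto x_3+x_i$, $i=1,2$, by this flow. By Lemma 20, both components of $\phi^t$, restricted to any line, are cheap. The second component of $t^{-1}\phi^t(s,0)$ tends to $1-s^+$ as $t\to0$, so $s^+$ is cheap.

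The solution with $U(0)=0$ and $\dot U(0)=v>0$ is
$$U(s)=\begin{cases}vs+s^2/2,&-2v\le s\le0,\\ 1-\cos s+v\sin s,&0\le s\le2\pi-2\arctan v.\end{cases}$$
It has period $\tau(v)=2v+2\pi-2\arctan v$, and $\tau'(v)>0$. Fix $v=2\pi$ and put $v_n(s)=v-s/(n\tau'(v))$. Locally uniformly in $s$,
$$\phi^{n\tau(v)}(0,v_n(s))=\phi^{n(\tau(v)-\tau(v_n(s)))}(0,v_n(s))\longrightarrow\phi^s(0,v).$$
So $U$ and $\dot U$ are cheap. Write $\tau=\tau(v)$ and put
$$u(s)=U(\tau s-v),\qquad q(s)=s-\tau^{-1}\dot U(\tau s-v).$$
The function $u$ is as in part 2. Since $\tau<3v$, on $J_k$ we have $u(s)=\frac12(\tau^2(s-k)^2-v^2)$ and $q(s)=k$. Rescaling $u$ at the origin gives $s^2$ in the limit.

*Proof for $\mathcal F_{\rm quad}$.* The time-one flow of $x_1(x_2e_3-x_3e_2)$ rotates $(x_2,x_3)$ by the angle $x_1$. It conjugates translation by $e_2$ to translation by $(\cos x_1)e_2+(\sin x_1)e_3$. Conjugating by $x_2\mapsto\delta x_2$ removes the first term in the limit. Hence $\sin$ is cheap, and so are $u(s)=-\cos2\pi s$ and, by rescaling, $s^2$. Products of cheap functions are cheap by polarization.

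Along $G$, the radius of $(x_1,x_2)$ is constant and its polar angle satisfies $\dot\theta=-x_2$. Thus $e^{-tG}e^{t(G+x_2e_3)}$ is the shear $x_3\mapsto x_3+\theta(0)-\theta(t)$. Restrict to the line $(1,s)$ and let $t\to\infty$. Since $\theta(t)\to0$, the function $\arctan$ is cheap.

Its difference quotients give $1/(1+s^2)$, and $\frac2\pi s\arctan(Ms)\to|s|$ gives $s^+$. For part 3, take
$$q(s)=s-\frac1\pi\arctan\frac{\sin\pi s\cos\pi s}{\delta^2+\cos^2\pi s}$$
with $\delta$ small. ∎

**Lemma 22.** *The family of all continuous functions $\mathbb R\to\mathbb R$ is cheap.*

*Proof.* Products of cheap functions are cheap by polarization. Composing $u$ with a piecewise linear ramp gives a cheap $\chi:\mathbb R\to[0,1]$ that vanishes off $\bigcup J_k$ and equals $1$ within distance $\frac16$ of $\mathbb Z$.

It suffices to approximate a given $a$ within $2\varepsilon$ on a given compact interval. After an affine change of variable, that interval is $[1,n-1]$, and $a$ oscillates by less than $\varepsilon$ on unit subintervals of $[0,n]$.

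For small $\delta>0$ and $1\le k\le n$, we have $u(\frac12+\delta k)=\alpha+\beta\cos\omega\delta k$. A nontrivial integer combination of these numbers is a nonzero analytic function of $\delta$. We can therefore choose $\delta$ so that they are rationally independent. By Kronecker's theorem, there are $\lambda,M_1,M_2$ such that the cheap function
$$b(s)=M_1\,u\big(\lambda\,u(\tfrac12+\delta s)\big)+M_2$$
satisfies $|b(k)-a(k)|<\varepsilon$ for $1\le k\le n$.

Choose $q$ from Lemma 21(3) so accurate that $|b\circ q-a(k)|<\varepsilon$ on $J_k$ for these $k$. Consider the cheap function
$$\chi(s)\,b(q(s))+(1-\chi(s))\,b\big(q(s+\tfrac12)\big).$$
If $\chi(s)\ne0$, then $s$ lies in some $J_k$. If $\chi(s)\ne1$, then $s+\frac12$ lies in some $J_k$. In both cases $|s-k|<1$. So this function is within $2\varepsilon$ of $a$ on $[1,n-1]$. ∎

### C.2 Layers

**Lemma 23.** *The maps $x_2\mapsto\mu(x_1)x_2$, with $\mu>0$ continuous, are cheap. So are the maps $x_1\mapsto H(x_1)$, with $H$ an increasing diffeomorphism of $\mathbb R$.*

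*Proof.* For $\mathcal F_{\rm quad}$, the time-one flow of $x_2x_3e_2$ is $x_2\mapsto e^{x_3}x_2$. Conjugate it by $x_3\mapsto\delta x_3+\log\mu(x_1)$ and let $\delta\downarrow0$.

For $\mathcal F_{\rm ReLU}$, conjugate the flow of $(x_3+x_1^+)e_1$ by $x_3\mapsto1+\delta x_3$. In the limit, the flow of $\dot s=1+s^+$ in one coordinate is cheap. Its time-$t$ map is $s\mapsto e^{t+s}-1$ on $[-t,0]$. Composing with affine maps gives a cheap homeomorphism of the coordinate $x_2$ that equals $\exp$ on any prescribed compact interval.

Conjugate $x_2\mapsto x_2+\log\mu(x_1)$ by this homeomorphism. We obtain $x_2\mapsto\mu(x_1)x_2$ on any prescribed compact subset of $\{x_2>0\}$. To cover an arbitrary compact set, precompose with $x_2\mapsto x_2+M$ for large $M$, and postcompose with $x_2\mapsto x_2-M\mu(x_1)$.

For the second assertion, apply in turn the cheap maps
$$x_2\mapsto\delta x_2+H(x_1),\qquad x_1\mapsto x_1-H^{-1}(x_2),\qquad(x_1,x_2)\mapsto(x_2,-x_1/\delta).$$
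As $\delta\downarrow0$, their composition tends to $(x_1,x_2)\mapsto(H(x_1),x_2/H'(x_1))$. The first assertion with $\mu=H'\circ H^{-1}$ removes the factor $1/H'$. ∎

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. For a function or constant $a$, let $\tau_a(t,y)=(t+a(y),y)$.

**Lemma 24.** *For every continuous $a:\mathbb R^{d-1}\to\mathbb R$, the shear $\tau_a$ has cost $O(d^2)$.*

*Proof.* On a given box, use Kolmogorov's representation of $a$. Extend the inner functions continuously to $\mathbb R$. At the price of an arbitrarily small error, take each $\phi_{1q}$ to be an increasing diffeomorphism of $\mathbb R$. By Lemmas 22 and 23, the homeomorphism
$$y_1\mapsto\sum_p\phi_{pq}(y_p)$$
has cost $O(d)$. Conjugating $t\mapsto t+g_q(y_1)$ by it gives the shear by the $q$-th summand. There are $2d-1$ summands. ∎

**Proposition 25.** *Every compactly supported layer has cost $O(d^3)$.*

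*Proof.* After a rotation in a coordinate plane, the layer $f$ changes only $t$. It suffices to approximate $f$ on each large cube $[-R,R]^d$ that contains its support in its interior. Put $h=\tau_{2R}f\tau_{-2R}$, and write $h(t,y)=(h_y(t),y)$. Since $h$ is the identity on the cube, we have there
$$f=\tau_{-2R}\,h\,\tau_{2R}\,h^{-1}=\tau_{-2R}\prod_{k=0}^{d-1}h\,\tau_{2R\rho_k}\,h^{-1},$$
where $(\rho_k)$ belongs to a coloured cover of $\mathbb R^{d-1}$.

In the $k$-th factor, replace $h_y$ over each cube $D$ of $U_k$ by $h_{y_D}$, where $y_D$ is the centre of $D$. Call the resulting homeomorphism $f_k$. It is the identity wherever $\rho_k(y)=0$. The maps $h_y^{\pm1}$ are uniformly Lipschitz and depend uniformly continuously on $y$. Hence $\prod_k f_k\to h\tau_{2R}h^{-1}$ uniformly as the mesh tends to zero. It remains to show that each $f_k$ has cost $O(d^2)$.

A given compact set meets the fibres over finitely many cubes $D_1,\dots,D_n$ of $U_k$. For large $L$, choose a continuous $a$ equal to $jL$ on $D_j\cap\operatorname{supp}\rho_k$. Let $H$ be the diffeomorphism of the $t$-line that equals
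$$jL+h_{y_{D_j}}(t-jL)\qquad\text{for }|t-jL|\le L/2,\quad 1\le j\le n,$$
and is the identity elsewhere.

By Lemmas 23 and 24, the map $\kappa=\tau_{-a}(H\times\mathrm{id})\tau_a$ has cost $O(d^2)$. It preserves $y$, and it acts as $h_{y_{D_j}}$ when $y\in D_j\cap\operatorname{supp}\rho_k$ and $|t|\le L/2$. For large $L$, the map $\kappa\,\tau_{2R\rho_k}\,\kappa^{-1}$ therefore agrees with $f_k$ on the given compact set. ∎
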